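# From the evaluation of one decision to the solution of a convex stochastic optimization problem with uncertain constraints

Claude

*Autonomous unpublished manuscript*

**Summary:** We show that a convex stochastic optimization problem with an arbitrary family of uncertain constraints can be solved as soon as each decision, taken alone, can be evaluated. Suppose that some estimator gives the cost and the largest constraint violation of a fixed decision within $\varepsilon$ from $m$ observations. Then, up to factors logarithmic in $1/\varepsilon$, $m\ln m/\varepsilon$ observations give a decision that is feasible and optimal within $\varepsilon$, and this order cannot be improved. When the estimator is the empirical one, the factor $\ln m/\varepsilon$ disappears. The bounds do not involve the number of constraints or, in the Euclidean case, the dimension. We also give a version that adapts to an unknown interval of local time homogeneity and apply it to portfolio selection.

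*AMS subject classification:* Primary: 90C15, 62G05; Secondary: 62C20, 90C34

*Key words and phrases:* Stochastic optimization, uncertain constraints, sample complexity, functional estimation, adaptive estimation

## 1 Introduction

We observe independent random variables $\xi_1,\dots,\xi_N$ with laws $P_1,\dots,P_N$. A decision must be taken for time $N+1$, whose law $P=P_{N+1}$ is unknown. Given two disjoint countable index sets $H_0,H_1$ and integrands $f_h(x,\xi)$ that are convex in $x$, we set, for every law $Q$,

$$F_i(x,Q)=\sup_{h\in H_i}\int f_h(x,\xi)\,Q(d\xi),\qquad i=0,1. \tag{1.1}$$

Writing $F_i(x)=F_i(x,P)$, the problem to solve is

$$\mathcal P=\begin{cases}\min\ F_0(x),\\ F_1(x)\le 0,\quad x\in X\subset\mathbb R^p.\end{cases} \tag{1.2}$$

Each $h\in H_1$ is an uncertain constraint. The dependence on $h$ is arbitrary.

Guigues [Gui08] studies problems whose objective depends on a slowly varying mean and covariance matrix. He bounds the accuracy of the plug-in solution by twice the largest error made on the objective over $X$. He then asks how to treat broader classes of problems, with uncertainty in the constraints. The supremum over $X$ costs little in his parametric model. For general convex integrands it can cost a factor $p$ in the sample size, and the plug-in solution itself can fail [SSSS09, Fel16, BL26].

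We ask whether this supremum can be removed altogether. If $m$ observations suffice to evaluate any one decision fixed in advance, how many suffice to find a good decision? We obtain three answers.

1. If the empirical values of $F_0(x)$ and $F_1(x)$ have bias at most $\varepsilon$ at each fixed $x$, a logarithmic number of samples of the same size suffices (Theorem 4.1).
2. If the evaluation uses arbitrary estimators, then $m\ln m/\varepsilon$ observations suffice, up to factors logarithmic in $1/\varepsilon$ (Theorem 4.4). This is our main result. It rests on a fact of independent interest: for every functional that is Lipschitz in total variation, the empirical estimator with $m\ln m/\varepsilon$ observations has error $O(\varepsilon)$ if some estimator with $m$ observations has error $\varepsilon$ (Theorem 4.3).
3. The factor $\ln m/\varepsilon$ is necessary, already for affine integrands (Theorem 4.5).

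Earlier guarantees are of three kinds. Bounds for the sample average approximation with uncertain constraints involve the metric entropy of $X$ [OT23]. Regularization removes this entropy when the constraints are deterministic [SSSS09, LT24], and stochastic approximation removes it for finitely many expectation constraints [NJLS09, LZ20, LNSY20]. Finally, under a bias bound alone, one can run a stochastic subgradient method on mini-batches, as in [LCDS20]. This takes about $\varepsilon^{-2}$ batches. When the bias is of order $M^{-1/2}$ for batches of size $M$, its rate is $N^{-1/4}$, whereas ours is $N^{-1/2}$ up to logarithms. We know of no earlier dimension-free bound in terms of the best possible evaluation method.

Several of our tools are borrowed. Proximal steps with increasing weights and fresh data appear in [AZ18, FKT20, DDXZ21], where the objective is a single expectation. The level function is classical [LNN95], and [GJN17] bounds empirical optimal values from below by linearization. Moment matching comes from [LNS99, Val11, VV11, WY16, JHW18], which treat symmetric or additive functionals. For some of these, the best estimator is known to gain a logarithm over the empirical one. Theorem 4.3 limits this gain without symmetry or additivity. Our choice of the past interval follows [Lep90, MS04, Gui08]. Its later versions [MU23, HW23] compare empirical and true losses over the whole decision set.

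Section 2 analyses one approximate problem, and Section 3 builds the algorithm from it. Section 4 contains the main results, first for stationary and then for slowly varying laws. Section 5 gives an application in finance. The appendix contains the proofs. Throughout, $c$ and $C$ are positive absolute constants.

## 2 How to control the accuracy without uniform convergence

### 2.1 Definition of the accuracy and hypotheses

We suppose that $\mathcal P$ is feasible, with optimal value $v^*$ and an optimal solution $x^*$. The accuracy of $x\in X$ is

$$\mathcal E(x)=\max\{F_0(x)-v^*,\ F_1(x)\}.$$

The set $X$ is convex, compact and not a single point. We fix a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and a continuously differentiable function $\omega$ such that

$$V(x,y):=\omega(x)-\omega(y)-\nabla\omega(y)^\top(x-y)\ \ge\ \tfrac12\|x-y\|^2,\qquad x,y\in X.$$

Let $y_0$ minimize $\omega$ on $X$ and let $\Omega^2=2(\max_X\omega-\min_X\omega)$. Then $V(x,y_0)\le\Omega^2/2$ on $X$. One can take $\Omega\le1$ in the Euclidean unit ball and $\Omega\le C\sqrt{\ln(2p)}$ in the $\ell_1$ unit ball.

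**Assumption 2.1** *Each $f_h$ is measurable in $\xi$, convex in $x$, and satisfies $|f_h|\le1$. For some $\Gamma\ge1$, it has at every $x\in X$ a subgradient $g_h(x,\xi)$, measurable in $\xi$, with $\|g_h(x,\xi)\|_*\le\Gamma/\Omega$.*

A *block* is a set $J$ of time steps. We let $\hat P_J$ be its empirical measure, $\bar P_J=|J|^{-1}\sum_{t\in J}P_t$, and $\hat F_{i,J}(x)=F_i(x,\hat P_J)$.

**Definition 2.2** *The block $J$ has defect at most $\beta\ge0$ if, for $i=0,1$ and every $x\in X$,*

$$F_i(x,\bar P_J)\ge F_i(x)-\beta\qquad\text{and}\qquad \mathbb E\hat F_{i,J}(x)\le F_i(x)+\beta .$$

If all the $P_t$ equal $P$, the defect of a block of size $M$ is the bias

$$b_M=\max_{i=0,1}\ \sup_{x\in X}\ \big(\mathbb E\hat F_{i,J}(x)-F_i(x)\big). \tag{2.1}$$

The supremum over $x$ is outside the expectation.

For non-identical laws, each of the following is an upper bound on the defect:

$$b_M+\frac1M\sum_{t\in J}\|P_t-P\|_{\rm TV},\qquad\qquad \Delta_J+2R_J. \tag{2.2}$$

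Here $\|\cdot\|_{\rm TV}$ is the total mass of the variation of a signed measure, and

$$\Delta_J=\sup_{x,h}\Big|\int f_h(x,\cdot)\,d(\bar P_J-P)\Big|,\qquad R_J=\max_i\sup_x\ \mathbb E\sup_{h\in H_i}\frac1M\sum_{t\in J}\sigma_tf_h(x,\xi_t),$$

where the $\sigma_t$ are independent uniform signs. The first bound follows by maximally coupling each $\xi_t$ with a variable of law $P$. The second follows by symmetrization.

### 2.2 Control of one approximate problem

For a level $v\in\mathbb R$, let $F^v=\max(F_0-v,F_1)$ and $\hat F^v_J=\max(\hat F_{0,J}-v,\hat F_{1,J})$. For $0<\gamma<1$, let

$$\tau=\tau(\beta,M)=\beta+\frac{2\Gamma+\sqrt{2\ln(1/\gamma)}}{\sqrt M}. \tag{2.3}$$

**Proposition 2.3** *Let $J$ have size $M$ and defect at most $\beta$. Fix $x\in X$, $i\in\{0,1\}$, $v\in\mathbb R$ and a continuous convex function $\varphi$ on $X$. Each of the following holds with probability at least $1-\gamma$:*

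- *(a) $\hat F_{i,J}(x)\le F_i(x)+\tau$;*
- *(b) $\hat F_{i,J}(x)\ge F_i(x)-\tau$;*
- *(c) $\min_X(\hat F^v_J+\varphi)\ge\min_X(F^v+\varphi)-\tau$.*

By (c), the optimal value of an approximate problem cannot be much too low, even when its solution is poor. This is enough to locate a proximal point.

**Proposition 2.4** *Let $J$ be as above, and fix $y,u\in X$, $v\in\mathbb R$ and $\alpha>0$. Let $y_+$ minimize $\hat F^v_J+\alpha V(\cdot,y)$ on $X$, with optimal value $\hat\mu$. Let $z$ minimize $F^v+\alpha V(\cdot,y)$ on $X$. With probability at least $1-5\gamma$,*

$$F^v(z)\le\hat\mu+\tau,\qquad \alpha V(z,y_+)\le2\tau, \tag{2.4}$$

$$\hat\mu\le F^v(u)+\tau+\alpha\big(V(u,y)-V(u,y_+)\big). \tag{2.5}$$

## 3 A sequence of approximate problems

### 3.1 Algorithm description

Fix integers $k\ge2$ and $s\ge1$. The algorithm uses $ks+1$ disjoint blocks of size $M$, each of them once, and the tolerance $\tau$ of (2.3).

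**Choice of the level.** On the first block $J$, compute

$$\hat v=\min\{\hat F_{0,J}(x):\ x\in X,\ \hat F_{1,J}(x)\le\tau\}.$$

Set $\hat v=1$ if this problem is infeasible.

**Stage $j=1,\dots,s$.** Set $\alpha_j=4\tau k^j/\Omega^2$ and $w_0=y_{j-1}$. For $l=1,\dots,k$, take a new block $J$ and solve

$$\hat\mu_l=\min_{x\in X}\ \hat F^{\hat v}_J(x)+\alpha_jV(x,w_{l-1}),$$

calling the solution $w_l$. Set $y_j=w_l$ for the first $l$ that minimizes $\hat\mu_l$.

**Output.** Return $\hat x=y_s$.

### 3.2 Quality of the solution

**Theorem 3.1** *Let Assumption 2.1 hold, let all the blocks have defect at most $\beta$, and let $k^s\ge(\Gamma/\tau)^2$. With probability at least $1-5(ks+1)\gamma$,*

$$\mathcal E(\hat x)\le(4s+5)\tau .$$

No constraint qualification is needed.

**Remark 3.2** Second moments suffice for this theorem. Suppose that $|f_h(x,\xi)|\le B(\xi)$ and $\|g_h(x,\xi)\|_*\le B(\xi)\Gamma/\Omega$, with $\int B^2dP_t\le1$ for $t\le N+1$, and that $\ln(1/\gamma)\le M$. In each block, replace by zero the integrands of the observations with $B(\xi_t)>\sqrt{M/\ln(1/\gamma)}$. Theorem 3.1 then holds with $6\sqrt{\ln(1/\gamma)}$ in place of $\sqrt{2\ln(1/\gamma)}$ in (2.3).

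The usual ways of improving a plug-in solution are regularization and averaging over subsamples [Bre96]. They do not give Theorem 3.1, even together. For $1\le M\le N$ and $\alpha\ge0$, let $\bar x_{M,\alpha}$ be the average, over all subsets $J$ of $M$ observations, of a minimizer of $\hat F_{0,J}+\alpha\|\cdot\|_2^2$ on $X$.

**Proposition 3.3** *For every large $N$ there is a stationary Euclidean problem with $\Gamma=1$, $F_1\equiv-1$ and $b_M\le N^{-2}$ for all $M$, such that*

$$\mathbb E\,\mathcal E(\bar x_{M,\alpha})\ge cN^{-1/4}\qquad\text{for all } M\le N,\ \alpha\ge0 .$$

On this problem, Theorem 3.1 with $k=2$ gives an expected accuracy $O(N^{-1/2}\ln^2N)$.

## 4 Accuracy and number of observations

### 4.1 The stationary case

In this subsection $P_t=P$ for all $t$, and Assumption 2.1 holds. We fix $0<\varepsilon,\delta\le1/2$ and an integer $k\ge2$, and we set

$$s=\lceil2\log_k(\Gamma/\varepsilon)\rceil,\qquad \gamma=\frac{\delta}{5(ks+1)}.$$

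For $k=2$, both $s$ and $ks$ are of order $\ln(\Gamma/\varepsilon)$. For $k=\lceil(\Gamma/\varepsilon)^\eta\rceil$ with $\eta>0$ fixed, $s\le\lceil2/\eta\rceil$ is bounded.

**Theorem 4.1** *Suppose that $b_M\le\varepsilon$ for some $M\ge(\Gamma^2+\ln(1/\gamma))/\varepsilon^2$. With $\beta=\varepsilon$ and $N=(ks+1)M$ observations, the algorithm satisfies $\mathcal E(\hat x)\le Cs\varepsilon$ with probability at least $1-\delta$.*

This hypothesis concerns only the true law $P$. We now replace the empirical estimator in it by an arbitrary one.

**Definition 4.2** *The problem is $(m,\varepsilon)$-evaluable if, for each $x\in X$ and $i\in\{0,1\}$, there is a possibly randomized estimator $T_{x,i}$ such that, for every law $Q$,*

$$\mathbb E\,|T_{x,i}(\xi_1,\dots,\xi_m)-F_i(x,Q)|\le\varepsilon$$

*when $\xi_1,\dots,\xi_m$ are independent with law $Q$.*

The estimators attached to different decisions may be unrelated. In particular, they need not be convex or continuous in $x$.

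**Theorem 4.3** *Let $G$ be a measurable functional on the probability laws of a measurable space, with $|G|\le1$ and $|G(Q)-G(Q')|\le\|Q-Q'\|_{\rm TV}$. Suppose that some estimator based on $m\ge2$ observations has mean absolute error at most $\varepsilon$ for $G(Q)$ under every law $Q$. Then, for every $P$ and every $M\ge m$, the empirical measure $\hat P_M$ of $M$ observations from $P$ satisfies*

$$\mathbb E|G(\hat P_M)-G(P)|\le2\varepsilon+C\Big(\frac{m\ln m}{M}+\frac1{\sqrt m}\Big). \tag{4.1}$$

Together with Theorem 3.1, this gives the main result.

**Theorem 4.4** *Suppose that the problem is $(m,\varepsilon)$-evaluable, with $m\ge\varepsilon^{-2}$. For a suitable choice of $M$ and $\beta$, the algorithm uses*

$$N\le Cks\left(\frac{m\ln m}{\varepsilon}+\frac{\Gamma^2+\ln(ks/\delta)}{\varepsilon^2}\right) \tag{4.2}$$

*observations and satisfies $\mathcal E(\hat x)\le Cs\varepsilon$ with probability at least $1-\delta$.*

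The algorithm never calls the estimators $T_{x,i}$. Their existence is enough. The second term in (4.2) is the usual cost of minimizing a single expectation [NJLS09]. The next theorem shows that the first term has the right order.

**Theorem 4.5** *For every even $d\ge2$ there is a Euclidean problem, with affine integrands, $\Gamma=1$ and $F_1\equiv-1$, that has the following properties for $m=\lceil144\,d/\ln d\rceil$.*

- *(i) It is $(m,Cd^{-1/4})$-evaluable.*
- *(ii) For every $N$ and every procedure $\hat x$ based on $N$ observations, there is a law $P$ under which, with probability at least $1/7$,*

$$\mathcal E(\hat x)\ge c\min\Big(1,\frac{m\ln m}{N}\Big).$$

Given $\varepsilon$, these problems satisfy the hypotheses of Theorem 4.4 for all large $d$. Reaching an accuracy $A\varepsilon<c$ with $\delta<1/7$ requires $N\ge c\,m\ln m/(A\varepsilon)$. The worst-case ratio between the cost of solving and the cost of evaluating is therefore $\ln m/\varepsilon$, up to powers of $\ln(1/\varepsilon)$.

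### 4.2 Slowly varying laws

We now let $P_t$ vary. We are given a nonincreasing tolerance $b(M)\ge0$, for instance a multiple of a known bound on $b_M$ or on $R_J$.

For $j\ge1$, let $I_j$ consist of the last $2(2j+1)2^j$ time steps, and let $j_{\max}\ge1$ be the largest $j$ with $|I_j|\le N$. The even time steps of $I_j$ are cut into $2j+1$ *training blocks* of size $2^j$. The last $2^j$ odd time steps form the *testing block* $J_j$.

We call $I_j$ an *interval of local time homogeneity* if each of its training blocks, and each of $J_1,\dots,J_j$, has defect at most $b$ evaluated at the size of that block. By (2.2), this holds when the drift is at most a multiple of the statistical error, as in condition (3.4) of [Gui08]. We suppose that such an interval exists and denote the largest one by $\mathbb I=I_{j^*}$.

The adaptive procedure does not know $j^*$. Set

$$\gamma=\frac{\delta}{22j_{\max}},\qquad \tau_j=\tau(b(2^j),2^j),\qquad a_j=(4j+5)\tau_j .$$

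For each $j$, run the algorithm on the training blocks of $I_j$ with $k=2$, $s=j$ and $\tau=\tau_j$. Call the result $x_j$. On the testing blocks, compute

$$u_i=\min\{\hat F_{0,J_i}(x):\ x\in X,\ \hat F_{1,J_i}(x)\le-2\tau_i\},$$

with $\min\emptyset=+\infty$. Accept $j$ if, for all $i\le j$,

$$\hat F_{1,J_i}(x_j)\le a_j+\tau_i\qquad\text{and}\qquad\hat F_{0,J_i}(x_j)\le u_i+a_j+2\tau_i. \tag{4.3}$$

Return $\hat x=x_{\hat\jmath}$, where $\hat\jmath$ is the largest accepted index, or $\hat\jmath=1$ if there is none.

**Theorem 4.6** *Let Assumption 2.1 hold. Set $\bar a=\max_{j^*\le j\le j_{\max}}a_j$ and $v(t)=\min\{F_0(x):x\in X,\ F_1(x)\le-t\}$. With probability at least $1-\delta$,*

$$F_1(\hat x)\le\bar a+2\tau_{j^*},\qquad F_0(\hat x)\le v(3\tau_{j^*})+\bar a+4\tau_{j^*}. \tag{4.4}$$

*If $F_1(x)\le-\kappa<0$ for some $x\in X$, then $\mathcal E(\hat x)\le\bar a+(4+6/\kappa)\tau_{j^*}$ on the same event. The procedure does not use $\kappa$.*

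When $\mathbb I$ is known, Theorem 3.1 compares $F_0(\hat x)$ with $v^*$ itself. When $\mathbb I$ is unknown, this is impossible without a margin $\kappa$.

**Proposition 4.7** *There is a problem with $p=1$ and one constraint such that, for all $M\le N$ and every procedure, one of the following holds.*

- *For some process that is stationary from time $N-M+1$ on, $\mathbb P(\mathcal E(\hat x)\ge1/2)\ge3/8$.*
- *For some process that is stationary at all times, $\mathbb P(\mathcal E(\hat x)\ge1/(8\sqrt M))\ge3/8$.*

Taking $M$ large and then $N\to\infty$ excludes any high-confidence bound on $\mathcal E(\hat x)$ that depends only on the length of the stationary period and tends to zero with it.

## 5 Application in finance

Let $X$ be a convex compact set of portfolios of $n\ge2$ assets, with $\|x\|_1\le1$. An observation $\xi=(r,w)$ consists of the returns $r$ and of $q$ market factors $w\in[-1,1]^q$. The loss $\ell(x,r)\in[-1,1]$ is convex in $x$, with subgradients bounded by $1$ in $\|\cdot\|_\infty$. It may be nonlinear, for instance because of liquidation costs.

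We minimize the expected loss. We require the portfolio to dominate a benchmark with loss $\ell_0(r)\in[-1,1]$ in the second-order sense, under every stress $A\in\mathcal A$ of the factor loadings:

$$\mathbb E\big[(\ell(x,r)+x^\top Aw-u)_+-(\ell_0(r)-u)_+\big]\le0,\qquad A\in\mathcal A,\quad u\in[-2,2].$$

Here $\mathcal A$ is any set of $n\times q$ matrices whose rows have $\ell_1$ norm at most one. By continuity we may keep a countable dense set of pairs $(A,u)$. After division by $3$, Assumption 2.1 holds with $\Gamma\le C\sqrt{\ln n}$.

The constraints have $nq+1$ parameters. At a fixed $x$, however, they depend on $A$ only through $A^\top x$, which lies in the $\ell_1$ unit ball of $\mathbb R^q$. The contraction inequality [BLM13] gives

$$2R_J\le\frac23\cdot\frac{\sqrt{2\ln(2q)}+4}{\sqrt{|J|}}\le5\sqrt{\frac{\ln(2q)}{|J|}} .$$

Fix $D\ge0$ and take $b(M)=(5+D)\sqrt{\ln(2q)/M}$. An interval is then homogeneous as soon as its blocks satisfy $\Delta_J\le D\sqrt{\ln(2q)/|J|}$. If the problem is feasible, the error terms in (4.4) are at most

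$$C(1+D)\sqrt{\frac{\big(\ln(nq)+\ln(\delta^{-1}\ln N)\big)\ln^3|\mathbb I|}{|\mathbb I|}} .$$

The logarithmic dependence on the number of assets obtained in [Gui08] thus survives nonlinear losses and infinitely many uncertain constraints.

## 6 Concluding remarks

For convex problems of the form (1.2), the evaluation of single decisions can replace uniform convergence. The price is logarithmic when the evaluation is empirical. It is of order $\ln m/\varepsilon$ in the worst case when the evaluation is arbitrary.

We have not determined whether the remaining powers of $\ln(\Gamma/\varepsilon)$ are necessary. Also, our results count observations only. The approximate problems are convex, but solving them requires computing the empirical supremum over $h$.

## A Appendix

Measurable minimizers exist below because $X$ is compact and the functions minimized are continuous in $x$ and measurable in the data.

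**Lemma A.1** *Let $\zeta_1,\dots,\zeta_M$ be independent centered vectors with $\mathbb E\|\zeta_t\|_*^2\le4\Gamma^2/\Omega^2$, and let $S=\sum_t\zeta_t$. Then $\mathbb E\max_{x\in X}S^\top(x-y_0)\le2\Gamma\sqrt M$.*

**Proof:** This is the classical argument also used in [Gui08, Lemma A.1]. Let

$$W(z)=\max_{x\in X}\{z^\top(x-y_0)-\omega(x)+\omega(y_0)\}.$$

Then $W(0)=0$, and the strong convexity of $\omega$ gives $W(z+z')\le W(z)+\nabla W(z)^\top z'+\|z'\|_*^2/2$. Adding the $\zeta_t$ one at a time, we get $\mathbb EW(\lambda S)\le2\lambda^2M\Gamma^2/\Omega^2$ for $\lambda>0$. Moreover, $\lambda\max_xS^\top(x-y_0)\le W(\lambda S)+\Omega^2/2$. Take $\lambda=\Omega^2/(2\Gamma\sqrt M)$. □

**Proof of Proposition 2.3:** Changing one observation changes each left-hand side by at most $2/M$. By the bounded differences inequality [BLM13], a deviation from the mean by more than $\sqrt{2\ln(1/\gamma)/M}$ in a given direction has probability at most $\gamma$. It remains to bound the means.

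For (a) and (b), Jensen's inequality and Definition 2.2 give

$$F_i(x)-\beta\le F_i(x,\bar P_J)\le\mathbb E\hat F_{i,J}(x)\le F_i(x)+\beta .$$

For (c), let $\tilde x$ minimize $\hat F^v_J+\varphi$ and let $\bar x=\mathbb E\tilde x$, which is deterministic. Fix $h$. Put $c_h=v$ if $h\in H_0$ and $c_h=0$ otherwise, and let $g_t=g_h(\bar x,\xi_t)$. By convexity,

$$\hat F^v_J(\tilde x)\ge\frac1M\sum_{t\in J}f_h(\bar x,\xi_t)-c_h+\frac1M\sum_{t\in J}g_t^\top(\tilde x-\bar x).$$

Let $\zeta_t=\mathbb Eg_t-g_t$. Since $\tilde x-\bar x$ and $\zeta_t$ are centered, Lemma A.1 yields

$$\mathbb E\sum_tg_t^\top(\tilde x-\bar x)=-\mathbb E\sum_t\zeta_t^\top(\tilde x-y_0)\ge-2\Gamma\sqrt M .$$

We take expectations first and the supremum over $h$ afterwards. As $\mathbb E\varphi(\tilde x)\ge\varphi(\bar x)$, the first inequality of Definition 2.2 gives

$$\mathbb E\min_X(\hat F^v_J+\varphi)\ge F^v(\bar x)+\varphi(\bar x)-\beta-\frac{2\Gamma}{\sqrt M}\ge\min_X(F^v+\varphi)-\beta-\frac{2\Gamma}{\sqrt M}.\qquad\square$$

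**Proof of Proposition 2.4:** The points $z$ and $u$ are deterministic. Apply (a) at both points for $i=0,1$, and apply (c) with $\varphi=\alpha V(\cdot,y)$. These five events hold together with probability at least $1-5\gamma$.

Let $\mu=F^v(z)+\alpha V(z,y)$. By (c), $F^v(z)\le\mu\le\hat\mu+\tau$. The optimality condition for $y_+$ gives the three-point inequality

$$\hat\mu+\alpha V(w,y_+)\le\hat F^v_J(w)+\alpha V(w,y),\qquad w\in X.$$

For $w=z$ we obtain $\alpha V(z,y_+)\le\mu+\tau-\hat\mu\le2\tau$. For $w=u$ we obtain (2.5). □

**Proof of Theorem 3.1:** *The level.* Let $\Phi(v)=\min_XF^v$, and let $\hat\Phi(v)=\min_X\hat F^v_J$ for the first block $J$. Both functions are continuous and nonincreasing. We have $\Phi(v^*)=0$ and $\Phi(v)\to+\infty$ as $v\to-\infty$. Hence there is a deterministic $v'$ with $\Phi(v')=3\tau$.

With probability at least $1-3\gamma$, (a) holds at $x^*$ for $i=0,1$, and (c) holds for $v=v'$ and $\varphi=0$. Then $x^*$ is feasible for the problem defining $\hat v$, and $\hat\Phi(\hat v)\le\tau<2\tau\le\hat\Phi(v')$. Therefore $\hat v>v'$, and

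$$\hat v\le v^*+\tau,\qquad\Phi(\hat v)\le3\tau. \tag{A.1}$$

*The stages.* Write $F=F^{\hat v}$ and $\alpha_0=4\tau/\Omega^2$. Let $z_0$ minimize $F$ on $X$. If step $l$ is the one retained in stage $j$, let $z_j$ minimize $F+\alpha_jV(\cdot,w_{l-1})$. Thus $z_j$ is a function of the blocks used up to the end of stage $j$.

At each step of stage $j$, the quantities $\hat v$, $w_{l-1}$ and $z_{j-1}$ are independent of the new block. We can therefore apply Proposition 2.4 conditionally, with $u=z_{j-1}$. Its conclusions hold at all $ks$ steps, except with probability at most $5ks\gamma$. On this event we show by induction that

$$\alpha_jV(z_j,y_j)\le2\tau,\qquad F(z_j)\le F(z_0)+4j\tau. \tag{A.2}$$

For $j=0$, this follows from $V(z_0,y_0)\le\Omega^2/2$. For $j\ge1$, we average (2.5) over the $k$ steps of the stage. The terms in $V$ telescope, and $\alpha_j/k=\alpha_{j-1}$, so

$$\min_l\hat\mu_l\le F(z_{j-1})+\tau+\alpha_{j-1}V(z_{j-1},y_{j-1})\le F(z_{j-1})+3\tau .$$

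Applying (2.4) to the retained step gives (A.2).

*The output.* By (A.2), $\|z_s-y_s\|^2\le4\tau/\alpha_s=\Omega^2k^{-s}$. The function $F$ is Lipschitz with constant $\Gamma/\Omega$, so

$$F(y_s)\le\Phi(\hat v)+4s\tau+\Gamma k^{-s/2}\le(4s+4)\tau .$$

Together with (A.1), this bounds both $F_1(y_s)$ and $F_0(y_s)-v^*$ by $(4s+5)\tau$. □

**Proof of Remark 3.2:** Put $L=\ln(1/\gamma)$ and $K=\sqrt{M/L}\ge1$. The bounds on the means in the proof of Proposition 2.3 use only second moments. The truncation changes each mean by at most $\max_t\mathbb E[B(\xi_t)1(B(\xi_t)>K)]\le1/K$.

After truncation, the $t$-th Doob martingale difference of each statistic is bounded in absolute value by $(B(\xi_t)1(B(\xi_t)\le K)+1)/M$. It is thus at most $2K/M$, with conditional variance at most $4/M^2$. Bernstein's inequality for martingales bounds the deviation by $\sqrt{8L/M}+4KL/(3M)$ with probability at least $1-\gamma$.

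The two errors add up to less than $6\sqrt{L/M}$, which proves Proposition 2.3 with the new $\tau$. The $F_i$ are still bounded by $1$ and Lipschitz with constant $\Gamma/\Omega$, so the other proofs are unchanged. □

**Proof of Proposition 3.3:** Let $d=N^3$ and $\theta=N^{-1/4}$. Let $\xi=(i,\zeta)$, where $i$ is uniform on $\{1,\dots,d\}$ and $\zeta=\pm1$ is independent of $i$ with mean $\theta$. The decision is $(x,z)$, with $x$ in the Euclidean unit ball of $\mathbb R^d$ and $z\in[0,1]$. For $h\subset\{1,\dots,d\}$ with $|h|\le N$, let

$$f_h((x,z),\xi)=-z\zeta-x_i+\Big[N^{-1/2}\sum_{j\in h}x_j-1(i\in h)\Big].$$

After division by $4$, these integrands satisfy Assumption 2.1 with $\Gamma=1$. We omit this factor. Dropping the indicator can only increase the empirical function, and it increases $F_0$ by at most $N/d$. Without the indicator the empirical function is unbiased. Hence $b_M\le N/d=N^{-2}$. Also, $v^*\le F_0(0,1)=-\theta$.

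With probability at least $1-1/N$ the observed indices are distinct. Call their set $Z$, and consider a subsample whose indices form $S\subset Z$. Its problem separates in $x$ and $z$.

Without the bracket, the unique solution in $x$ is $r1_S/\sqrt M$, where $r=\min(1,1/(2\alpha\sqrt M))$. The supremum over $h$ of the empirical mean of the bracket is always nonnegative. It vanishes at this point because $r/\sqrt{MN}\le1/M$. So this point is also the unique solution with the bracket.

The average over $S$ is $r\sqrt M\,1_Z/N$. Using $h=Z$ when the indices are distinct, and $h=\emptyset$ otherwise, we get

$$\mathbb E\,\mathcal E(\bar x_{M,\alpha})\ge\theta(1-\mathbb Ez_S)+(1-1/N)\,r\sqrt{M/N}-d^{-1/2}-N/d .$$

If $\bar\zeta$ is the subsample mean of $\zeta$, the solution in $z$ satisfies $z_S\le1(\bar\zeta\ge0)$. For $\alpha>0$ it also satisfies $z_S\le|\bar\zeta|/(2\alpha)$. There are three cases.

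- If $M\le\theta^{-2}/64$, comparison with uniform signs by Pinsker's inequality gives $\mathbb Ez_S\le3/4+\theta\sqrt M\le7/8$.
- If $M>\theta^{-2}/64$ and $\alpha\ge9\theta$, then $\mathbb Ez_S\le(\theta+M^{-1/2})/(2\alpha)\le1/2$.
- If $M>\theta^{-2}/64$ and $\alpha<9\theta$, then $r\sqrt{M/N}\ge1/(18\theta\sqrt N)=\theta/18$.

In each case the expected accuracy is at least $c\theta$ for large $N$. □

**Proof of Theorem 4.1:** Here $\varepsilon\le\tau\le5\varepsilon$, so $k^s\ge(\Gamma/\tau)^2$ and Theorem 3.1 applies. □

**Proof of Theorem 4.3:** We build two random laws, one close to $P$ and one close to $\hat P_M$, that $m$ observations cannot distinguish.

Let $T$ be the estimator, which we may clip to $[-1,1]$. Put

$$n=4m,\qquad K=\lceil3\log_2m\rceil,\qquad U=K/12,\qquad u_0=n/M .$$

We may suppose that $24Ku_0\le1$, since otherwise (4.1) is trivial for $C$ large. Then $u_0\le U$.

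*Step 1: matching moments.* By Markov's inequality for polynomials, every $q$ of degree at most $K$ satisfies $\max_{[0,U]}|q'|\le(2K^2/U)\max_{[0,U]}|q|$. The linear form $q\mapsto q(u_0)-q(0)$ thus has norm at most $24Ku_0$ on these polynomials. The unit ball of their dual space is the convex hull of the signed point evaluations. Hence this form is represented by a finitely supported signed measure $\nu=\nu^+-\nu^-$ on $[0,U]$ with

$$\|\nu\|_{\rm TV}\le24Ku_0\le\min\big(1,\ Cm\ln m/M\big). \tag{A.3}$$

The positive measures $\lambda_0=\delta_0+\nu^+$ and $\lambda_1=\delta_{u_0}+\nu^-$ then have the same moments of orders $0,\dots,K$.

*Step 2: two random laws.* To a point mass $w\delta_u$ we associate a random measure. It is $wP$ if $u=0$. If $u>0$, it is $(u/n)\sum_{l\le L}\delta_{\eta_l}$, where $L$ is Poisson with mean $nw/u$ and the $\eta_l$ are independent with law $P$. In both cases its expected mass is $w$.

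Let $\Lambda_0$ be the sum of independent such measures, one for $\delta_0$ and one for each atom of $\nu^+$. Define $\Lambda_1$ in the same way from $\delta_{u_0}$ and $\nu^-$.

The first term of $\Lambda_0$ is $P$. The first term of $\Lambda_1$ is $M^{-1}\sum_{l\le L}\delta_{\eta_l}$, with $L$ Poisson of mean $M$. If $\hat P_M$ is built from $\eta_1,\dots,\eta_M$, its expected distance to this term is at most $\mathbb E|L-M|/M\le M^{-1/2}$.

Let $Q_i$ be $\Lambda_i$ divided by its mass, with $Q_i=P$ if $\Lambda_i=0$. For every law $Q$ we have $\|Q_i-Q\|_{\rm TV}\le2\|\Lambda_i-Q\|_{\rm TV}$. Therefore

$$|\mathbb EG(Q_0)-G(P)|+|\mathbb EG(Q_1)-\mathbb EG(\hat P_M)|\le2\|\nu\|_{\rm TV}+2M^{-1/2}. \tag{A.4}$$

*Step 3: the two samples are indistinguishable.* Given $\Lambda_i$, let $\Pi_i$ be a Poisson process with intensity $n\Lambda_i$. Each term $(u/n)\delta_\eta$ produces a Poisson number, of mean $u$, of copies of $\eta$. By the marking theorem, $\Pi_i$ has the law of $\sum_{j\ge1}j\,\Pi_{i,j}$. Here the $\Pi_{i,j}$ are independent Poisson processes with intensities $\rho_{i,j}P$, and

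$$\rho_{i,j}=n\int e^{-u}\frac{u^{j-1}}{j!}\,\lambda_i(du),\qquad 0^0=1 .$$

Expand $e^{-u}$ in powers of $u$. The terms of total degree at most $K$ cancel in $\rho_{1,j}-\rho_{0,j}$. Since $\|\lambda_1-\lambda_0\|_{\rm TV}\le3$ and $\sum_{a+b=l}1/(a!\,b!)=2^l/l!$,

$$\sum_{j\ge1}|\rho_{1,j}-\rho_{0,j}|\le3n\sum_{l>K}\frac{(2U)^l}{l!}\le3n\sum_{l>K}\Big(\frac e6\Big)^l\le3n2^{-K}\le\frac{12}{m^2}.$$

Hence $\Pi_0$ and $\Pi_1$ can be coupled so as to differ with probability at most $12/m^2$.

*Step 4: use of the estimator.* If $\Pi$ has at least $m$ points, counted with multiplicity, let $\tilde T(\Pi)$ be $T$ applied to the first $m$ of them in a uniformly random order. Otherwise let $\tilde T(\Pi)=0$. Given $\Lambda_i$ and the number of points, the ordered points of $\Pi_i$ are independent with law $Q_i$. Thus

$$|\mathbb E\tilde T(\Pi_i)-\mathbb EG(Q_i)|\le\varepsilon+\mathbb P(\Pi_i\text{ has fewer than }m\text{ points})\le\varepsilon+\frac6m .$$

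The last bound uses Chebyshev's inequality twice. The mass of $\Lambda_i$ is below $1/2$ with probability at most $4/M$. A Poisson variable of mean at least $2m$ is below $m$ with probability at most $2/m$.

By Step 3, $|\mathbb E\tilde T(\Pi_0)-\mathbb E\tilde T(\Pi_1)|\le24/m^2$. Combining these bounds with (A.4), we get

$$|\mathbb EG(\hat P_M)-G(P)|\le2\varepsilon+2\|\nu\|_{\rm TV}+\frac2{\sqrt M}+\frac{12}m+\frac{24}{m^2}.$$

Finally, $G(\hat P_M)$ has bounded differences $2/M$, so its variance is at most $1/M$. With (A.3), this proves (4.1). □

**Proof of Theorem 4.4:** Take

$$M=\left\lceil\frac{m\ln m}\varepsilon+\frac{\Gamma^2+\ln(1/\gamma)}{\varepsilon^2}\right\rceil .$$

Since $|f_h|\le1$, each functional $F_i(x,\cdot)$ satisfies the hypotheses of Theorem 4.3. As $m\ge\varepsilon^{-2}$, we obtain $b_M\le C_1\varepsilon$ for an absolute constant $C_1\ge1$. With $\beta=C_1\varepsilon$ we have $\varepsilon\le\tau\le C\varepsilon$. Theorem 3.1 applies, and $N=(ks+1)M$ satisfies (4.2). □

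**Proof of Theorem 4.5:** *Construction.* For $t\ge0$, let

$$\psi_0(t)=c_0\int_t^\infty(u-t)\Big(\frac{\sin\sqrt u}{\sqrt u}\Big)^6du,\qquad\psi(t)=\psi_0(t)-\psi_0(1)-\psi_0'(1)(t-1),$$

where $c_0>0$ is a small constant. The function $\psi$ is convex and nonnegative, with $\psi(1)=0$. Its second derivative is bounded below by a positive constant on $[0,3]$. Since $\psi_0(t)=O(t^{-1})$ and $\psi_0'(t)=O(t^{-2})$, the functions $\psi'(t)$ and $\psi(t)-t\psi'(t)$ are bounded.

Let $\xi$ take values in $\{1,\dots,d\}$. Let $X=[1/2,3/2]^d$, with $\|x\|^2=d^{-1}\sum_ix_i^2$ and $\omega(x)=\|x-\mathbf 1\|^2/2$. For $h\in\mathbb Q_+^d$, set

$$f_h(x,\xi)=\psi'(h_\xi)+\frac1d\sum_{i=1}^d\big(\psi(h_i)-h_i\psi'(h_i)\big)x_i .$$

For $c_0$ small, Assumption 2.1 holds with $\Gamma=1$. Write $t_i=d\,P(\{i\})$. A convex function is the supremum of its tangents, so

$$F_0(x,P)=\frac1d\sum_{i=1}^dx_i\,\psi(t_i/x_i). \tag{A.5}$$

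*Proof of (i).* We first show that, for some bounded function $a$,

$$\psi_0(r^2)=\int_0^6a(w)\cos(wr)\,dw,\qquad r\in\mathbb R. \tag{A.6}$$

Let $\Psi(r)=\psi_0(r^2)$ and $\Psi_1(r)=\psi_0'(r^2)$. Both are even and integrable, and

$$\Psi_1'(r)=2c_0\,r\Big(\frac{\sin r}r\Big)^6,\qquad\Psi'(r)=2r\Psi_1(r).$$

The Fourier transform of $(\sin r/r)^6$ vanishes outside $[-6,6]$. This property is preserved under multiplication by $r$ and under taking an integrable primitive. It therefore holds for $\Psi_1$ and then for $\Psi$. Fourier inversion gives (A.6).

Fix $x$. Since $d^{-1}\sum_it_i=1$, the affine part of $\psi$ contributes a known quantity to (A.5). It remains to estimate $d^{-1}\sum_ix_i\psi_0(t_i/x_i)$.

Suppose first that the sample size is Poisson with mean $m/2$. The counts $N_i$ are then independent Poisson variables with means $\rho t_i$, where $\rho=m/(2d)$. Given the counts, draw independent $Y_i\ge0$ such that $Y_i^2$ is chi-squared with $2N_i+1$ degrees of freedom. By the Poisson mixture representation of the noncentral chi-squared law, $Y_i$ is distributed as $|\sqrt{2\rho t_i}+Z|$ with $Z$ standard normal. Hence

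$$\mathbb E\cos(bY_i)=e^{-b^2/2}\cos\big(b\sqrt{2\rho t_i}\big),\qquad b\in\mathbb R.$$

By (A.6), the variable

$$U_i=\int_0^6a(w)\exp\Big(\frac{w^2}{4\rho x_i}\Big)\cos\Big(\frac{wY_i}{\sqrt{2\rho x_i}}\Big)dw$$

has mean $\psi_0(t_i/x_i)$. The $U_i$ are independent, and $|U_i|\le Ce^{36d/m}\le Cd^{1/4}$. So $d^{-1}\sum_ix_iU_i$ is unbiased, with standard deviation at most $Cd^{-1/4}$.

With $m$ observations, we draw the Poisson sample size ourselves and return $0$ if it exceeds $m$. This happens with probability at most $2/m\le Cd^{-1/4}$, and $|F_0|\le1$. This proves (i).

*Proof of (ii).* Let $\theta^2=\min(1,d/N)/32$. For uniform $\sigma\in\{\pm1\}^{d/2}$, set $t_{2i-1}=1+\sigma_i\theta$ and $t_{2i}=1-\sigma_i\theta$. Then $t\in X$, $v^*=0$, and $t_i/x_i\le3$ on $X$. By (A.5), $\mathcal E(x)\ge c\|x-t\|^2$.

Changing one sign gives a Kullback–Leibler divergence of at most $16N\theta^2/d\le1/2$ between the laws of the sample. By Pinsker's inequality, any estimate of $\sigma_i$ is wrong with probability at least $1/4$. We apply this to the sign of $\hat x_{2i-1}-1$.

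The fraction of wrong signs has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. In that case $\|\hat x-t\|^2\ge\theta^2/16$. This probability bound holds for some fixed $\sigma$. Since $d\ge c\,m\ln m$, (ii) follows. □

**Proof of Theorem 4.6:** The candidates $x_j$ are independent of the testing blocks. Also $2^j\ge(\Gamma/\tau_j)^2$ by (2.3). We intersect the following events:

- the conclusion $\mathcal E(x_{j^*})\le a_{j^*}$ of Theorem 3.1;
- on each $J_i$ with $i\le j^*$, (a) at $x_{j^*}$ for both functions, and (c) with $v=v^*$ and $\varphi=0$;
- on $J_{j^*}$, (b) at every $x_j$ for both functions;
- on $J_{j^*}$, (a) for both functions at a point attaining $v(3\tau_{j^*})$, if this value is finite.

The failure probability is at most $(5(2j^*+1)+3j^*+2j_{\max}+2)\gamma\le\delta$.

Let $i\le j^*$. Since $\min_XF^{v^*}=0$, (c) gives $\max(\hat F_{0,J_i}-v^*,\hat F_{1,J_i})\ge-\tau_i$ on $X$. Hence $u_i\ge v^*-\tau_i$. By (a), $x_{j^*}$ satisfies (4.3). Therefore $\hat\jmath\ge j^*$.

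We now use (4.3) with $j=\hat\jmath$ and $i=j^*$, together with (b). This gives

$$F_1(\hat x)\le\bar a+2\tau_{j^*},\qquad F_0(\hat x)\le u_{j^*}+\bar a+3\tau_{j^*}.$$

The last event gives $u_{j^*}\le v(3\tau_{j^*})+\tau_{j^*}$, which proves (4.4).

If $F_1(x)\le-\kappa$, a convex combination of $x$ and $x^*$ shows that $v(t)\le v^*+2t/\kappa$ for $t\le\kappa$. This gives the last claim when $3\tau_{j^*}\le\kappa$. Otherwise it follows from $\mathcal E\le2$. □

**Proof of Proposition 4.7:** Minimize $-x$ over $[0,1]$ subject to $x\,\mathbb E\xi\le0$, where $\xi=\pm1$. Let $\theta=1/(4\sqrt M)$.

In the first process, the mean of $\xi_t$ is $\theta$ up to time $N-M$ and $0$ afterwards, so $\mathcal E(x)=1-x$. In the second process the mean is always $\theta$, so $\mathcal E(x)=\theta x$.

By Pinsker's inequality, the probabilities of any event under the two processes differ by at most $\theta\sqrt{M/2}\le1/4$. The probability of $\hat x\le1/2$ under the first process and that of $\hat x>1/2$ under the second therefore sum to at least $3/4$. □
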